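# On the Cost of Serializing Independent Wait-Free Readers in Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuznetsov and Ravi proved that a strictly serializable transactional memory (TM) cannot combine wait-free read-only transactions with strict disjoint-access parallelism (DAP), even if updating transactions need only commit when they run alone. We ask what happens if real-time order is required only after updating transactions. We show that the combination becomes possible, and we determine its cost.

Consider $n$ processes whose transactions perform at most $m$ reads, and let $K=\min(n,2^{m-1})$. We give a serializable TM, built from unbounded registers, in which an updating transaction commits with $K+3$ read-after-write patterns. Conversely, given enough data items, every deterministic weak DAP TM with these guarantees in which disjoint read-only transactions do not contend needs $K-O(\log^2 n)$ read-after-write or atomic read-modify-write patterns. This bound holds for a write-only transaction running alone from the initial configuration. A transaction that writes just two items already needs $\Omega(K)$ patterns.

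Our TM has a weak DAP version in which all transactions terminate under fair scheduling, and a strict DAP version in which a contended update may wait forever. We prove that this choice is forced. For $n\ge 10$, $m\ge 3$ and at least twenty items, strict DAP and fair termination are incompatible with these progress guarantees, even under snapshot isolation.

## 1 Introduction

A *transactional memory* (TM) lets processes group reads and writes of shared data items into transactions, each of which either commits or aborts. Two properties are especially useful when most transactions only read. The first is that read-only transactions are *wait-free*: they commit whatever other processes do. The second is *strict disjoint-access parallelism* (DAP): transactions with disjoint data sets do not contend on the underlying memory.

Kuznetsov and Ravi [10] showed that no strictly serializable TM has both properties. Their theorem assumes only *sequential progress* for updating transactions, meaning that a transaction commits if it runs with no concurrency. The proof ends with a cycle of ordering constraints. One constraint says that a finished read-only transaction precedes a later update of unrelated data.

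Suppose we give up real-time constraints that start at a read-only transaction. Transactions are still serializable, and a finished update is still ordered before everything that starts later. We call this condition *regular serializability*, by analogy with regular registers [12]. Can wait-free readers now be disjoint-access parallel, and at what price?

The difficulty is that two readers with disjoint data sets must order concurrent updates in the same way. They cannot contend with each other, and they cannot wait for the updaters. Nevertheless, they must avoid a *long fork* [15], in which each sees an update that the other misses.

We show that long forks can be avoided, and that the updaters pay for it. We measure cost by the number of *read-after-write* (RAW) and *atomic write-after-read* (AWAR) patterns [1], which correspond to memory fences and to instructions such as compare-and-swap. Let $n$ be the number of processes, let $m\le\infty$ bound the number of reads in a transaction, and put

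$$K=\min(n,\,2^{m-1}),\qquad \lambda=\lceil\log_2 n\rceil .$$

All results concern deterministic TMs with wait-free read-only transactions and sequential progress, in which data sets are not declared in advance.

First, we prove a lower bound (Theorem 5). It applies to weak DAP TMs in which read-only transactions with disjoint data sets do not contend, and hence to strict DAP TMs. It assumes a consistency condition implied by both regular serializability and snapshot isolation, and it permits arbitrary read-modify-write primitives. Consider a write-only transaction that runs alone from the initial configuration.

- If it changes two items, and the TM has at least $2n$ items, its cost is at least $\min\bigl(2^{m-1},(n-3\lambda^2)/2\bigr)-1$.
- If it changes $n$ items, and the TM has at least $n^2$ items, its cost is at least $\min\bigl(2^{m-1},\,n-3\lambda^2\bigr)-1$.

Second, we match the bound with a regularly serializable TM built from unbounded registers (Theorem 6). A read costs one RAW, and an updating transaction commits with $K+3$ RAWs. An update becomes visible in stages, and different readers accept it at different stages. In particular, when $2^m\le n-3\lambda^2$, the optimal cost of a two-item write lies between $2^{m-1}-1$ and $2^{m-1}+3$. In this range, allowing readers one more read doubles the cost of an update, even in executions that contain no reader.

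This TM is weak DAP, and its read-only transactions contend only with transactions that share an item with them. It aborts transactions only on conflicts, and every transaction terminates under fair scheduling. A small change makes it strict DAP, but a contended updater may then wait forever (Corollary 10).

Finally, we show that this loss of termination is unavoidable (Theorem 11). For $n\ge10$, $m\ge3$ and at least twenty items, no terminating TM in the class covered by the lower bound is strict DAP. Nor can such a TM always order a process's updates after its own earlier read-only transactions.

**Roadmap.** Sections 2 and 3 give the model and the TM properties that we use. Section 4 proves the lower bound, Section 5 presents the implementation, and Section 6 proves the impossibility result. We discuss earlier work in Section 7 and conclude in Section 8.

## 2 Model

We use the model of [10].

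**TM interface.** Data items are called *t-objects*. A transaction $T$ invokes the *t-operations* $\mathit{read}(X)$, $\mathit{write}(X,v)$ and, last, $\mathit{tryC}$. Any of them may abort $T$, and $\mathit{tryC}$ may commit it. A committed or aborted transaction is *t-complete*.

In a given execution, $\mathit{Rset}(T)$ and $\mathit{Wset}(T)$ are the t-objects on which $T$ has invoked reads and writes. Their union is the data set $\mathit{Dset}(T)$. The implementation learns these sets only as operations are invoked. A transaction is *read-only* if its write set is empty, and *updating* otherwise. Each transaction invokes at most $m$ t-reads, where $1\le m\le\infty$. An implementation may depend on $m$ and need only be correct for such transactions.

**TM implementations.** There are $n\ge2$ deterministic asynchronous processes, numbered $1,\dots,n$. Each runs one transaction at a time and may keep local state between transactions. A transaction is identified by its process and a sequence number.

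Processes apply deterministic read-modify-write *primitives* to single *base objects*, whose number and size are unrestricted. A primitive that never changes the object is *trivial*, and we call it a *read*. A *write* stores a given value and returns no information. We count every other nontrivial primitive as an AWAR.

**Executions.** An *event* is an invocation, a response, or an application of a primitive. An *execution* is a sequence of events that the implementation can produce from its initial configuration. Transaction $T$ *precedes* $T'$ if $T$ is t-complete before $T'$ starts. If neither precedes the other, they are *concurrent*. A configuration is *t-quiescent* if all transactions that have started are t-complete.

An execution is *fair* if every transaction invokes finitely many t-operations and either becomes t-complete or takes infinitely many steps.

**Contention.** Two events *contend* if they access the same base object and at least one is nontrivial. Two transactions contend in an execution if some of their events do. They *concurrently contend* after an execution if their next events contend.

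**Expensive synchronization.** A RAW of $T$ is a write by $T$ to a base object $b$, followed by a read by $T$ of some $b'\neq b$, with no write by $T$ to $b'$ in between [1]. As in [11], we count non-overlapping patterns. The *cost* of $T$ is the largest number of its RAWs and AWARs that occupy pairwise disjoint intervals of its events.

## 3 TM classes

**TM correctness.** A *completion* of a finite execution commits some of the transactions that have a pending $\mathit{tryC}$ and aborts all other t-incomplete transactions. An order of transactions is *legal* if, when they are run one at a time in that order, every t-read returns the latest written value, or the initial value if there is none.

**Definition 1 (Regular serializability).** A TM is *regularly serializable* if every finite execution has a completion whose committed transactions have a legal order with the following property: if $T$ is updating and precedes $T'$, then $T$ is ordered before $T'$.

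Deleting the words "is updating and" gives strict serializability. Our negative results need only the following weaker condition, which places no constraint on the values read by updating transactions.

**Definition 2 (Prefix regularity).** A TM is *prefix-regular* if every finite execution has a completion, a total order on its committed updating transactions, and a prefix $\mathit{snap}(T)$ of this order for each committed read-only transaction $T$, such that:

1. each t-read of $X$ by $T$ returns the last value written to $X$ in $\mathit{snap}(T)$, or the initial value if there is none;
2. (*freshness*) $\mathit{snap}(T)$ contains every committed transaction that precedes $T$ and writes a t-object in $\mathit{Rset}(T)$.

We say that *writes follow reads* [16] if these choices can also be made so that $U\notin \mathit{snap}(T)$ whenever the process that ran $T$ later runs $U$.

Prefix regularity is implied by regular serializability, and hence by strict serializability and opacity [7]. It is also implied by snapshot isolation, by which we mean the form in which a transaction takes its snapshot during its own execution [4].

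**Progress.** Read-only transactions are *wait-free* if each of their t-operations returns, without aborting, in finitely many of its own steps. A TM provides *sequential progress* if a transaction that runs alone from a t-quiescent configuration commits.

A TM is *progressive* if it aborts $T$ only when $T$ shares a t-object with a concurrent transaction and one of the two writes it. It is *terminating* if every transaction in a fair execution becomes t-complete. In a terminating TM, scheduling the pending transactions in round-robin order extends any finite execution to a t-quiescent configuration.

**Disjoint-access parallelism.** A TM is *strict DAP* if two transactions contend only when their data sets intersect [6].

For transactions $T,T'$, form a graph on t-objects by joining any two that lie in the data set of $T$, of $T'$, or of one transaction concurrent with either. A TM is *weak DAP* if $T$ and $T'$ concurrently contend only when their data sets intersect or are connected in this graph [3, 10].

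A TM has *independent readers* if two read-only transactions contend only when their data sets intersect. Strict DAP implies both weak DAP and independent readers.

**Definition 3 (The class $\mathcal{IR}$).** A TM belongs to $\mathcal{IR}$ if it is prefix-regular and weak DAP, has independent readers, has wait-free read-only transactions, and provides sequential progress.

We use weak DAP through the following form of a standard argument [3, 10].

**Lemma 1.** *Let $E\sigma$ and $E\rho$ be finite executions of a weak DAP TM. Suppose that $\rho$ consists of events of one transaction $T$, whose process takes no step in $\sigma$. Suppose also that no other transaction in $E\sigma$ accesses a t-object that $T$ accesses in $E\rho$. Then no event of $\sigma$ contends with an event of $\rho$. Consequently, $E$ followed by any interleaving of $\sigma$ and $\rho$ is an execution.*

*Proof.* Otherwise, choose contending events $e$ in $\sigma$ and $f$ in $\rho$ with the smallest sum of positions. Let $\sigma'$ and $\rho'$ be the prefixes before them. These prefixes do not contend, so $E\sigma'\rho'$ is an execution. After it, the primitives of $e$ and $f$ are both enabled. But no other transaction has accessed a t-object of $T$, which contradicts weak DAP. ∎

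## 4 A lower bound on expensive synchronization

Fix $M\in\mathcal{IR}$. We divide the solo execution of an updater into pieces that it performs without learning anything about other processes. Two readers that arrive on opposite sides of one piece can be made to disagree about the update. We then show that such a disagreement forces them to start seeing any further update at different points of its execution. Repeating the argument yields many distinct points.

### 4.1 Bursts and scripts

Fix a *width* $\omega\ge2$. Assign to each process $w$ its own t-objects $X_w^1,\dots,X_w^\omega$. Denote their initial values by $0$. Let $W_w$ be the transaction in which $w$ writes a different value, denoted by $1$, to each of them and invokes $\mathit{tryC}$. Its solo execution $\pi_w$ from the initial configuration is finite and commits. Write

$$\pi_w=\gamma_0\,\beta_1\gamma_1\cdots\beta_{L_w}\gamma_{L_w},$$

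where the *bursts* $\beta_i$ are defined as follows. A burst starts at the first nontrivial event not in an earlier burst. It ends with its first AWAR, or just before its first read of a base object that it has not yet written, or at the end of $\pi_w$, whichever comes first. The fragments $\gamma_i$ contain no nontrivial events.

Two facts follow.

- **(B1)** If $w$ runs a burst without interruption, starting in its local state from $\pi_w$, it applies the same primitives whatever the memory contains. Indeed, its reads return values written within the burst, and an AWAR can only be its last event.
- **(B2)** The cost of $W_w$ in $\pi_w$ is at least $L_w-1$. Every burst except possibly the last either ends with an AWAR or forms a RAW with the read that follows it. These patterns do not overlap.

In a *script*, each participating process is either a *writer* $w$, which runs $W_w$, or a *reader*, which runs one read-only transaction. The script is a finite sequence of actions of two kinds: "advance $w$" and "$p$ reads $X_w^x$". The second action *touches* $w$. The *level* of $w$ is the number of times it has been advanced, and may not exceed $L_w$. We require that:

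- no t-object is read twice, and no reader touches the same writer twice;
- a writer is advanced at most once after it is first touched.

The *run* of a script starts with the fragments $\gamma_0$ of its writers. A read action runs the t-read alone until it returns. The $i$th advance of $w$ runs $\beta_i\gamma_i$ if $w$ is untouched. Otherwise it runs only the burst $\beta_i$, whose final AWAR, if any, may now get a different response.

A reader *sees* $w$ if its t-read of a t-object of $w$ returns $1$, and *misses* $w$ if it returns $0$. The *view* of a t-read by $p$ records, for that t-read and each earlier one by $p$, the t-object read and the levels at that time of all writers that $p$ has touched up to and including it.

**Lemma 2.**

1. *The run of every script is an execution of $M$.*
2. *Each t-read returns $0$ or $1$, and its value depends only on the reader and the view.*
3. *A reader misses $w$ at level $0$ and sees $w$ at level $L_w$. In particular, $L_w\ge1$.*
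4. *No script has two readers each of which sees a writer that the other misses.*

*Proof.* (1) Use induction on the number of actions. If $w$ is untouched, Lemma 1 shows that $\pi_w$ does not contend with the run of the script with $w$ removed. So an untouched writer follows $\pi_w$ exactly. At its only advance after being touched, it is therefore at the start of a burst of $\pi_w$, and (B1) applies. Read actions return by wait-freedom.

(2) Each reader can go on to commit, so prefix regularity leaves only the values $0$ and $1$. Fix a t-read by $p$, and cut the script after it.

Delete the actions of all other readers. By (B1), the writers apply the same nontrivial primitives as before. Since readers are independent, $p$ accessed no base object to which another reader applied a nontrivial primitive. By induction on the events of $p$, each object that $p$ accesses has received the same sequence of nontrivial primitives in both runs. So the events of $p$ are unchanged.

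By Lemma 1, three further changes also preserve the events of $p$. We may remove a writer that is never touched. We may move the advances that precede the touch of a writer to any positions before that touch. We may exchange adjacent advances of distinct writers, since their solo executions do not contend. These changes transform any two scripts that give $p$ the same view into the same script.

(3) Make $p$ the only reader, as above. At level $0$, we can delete the fragment $\gamma_0$ of $w$, which has no nontrivial events. Then no transaction writes the t-object. At level $L_w$, we can move all of $\pi_w$ before the first event of $p$. In either case, let $p$ commit and apply prefix regularity.

(4) Let both readers commit. Each of their two prefixes would contain a transaction that the other omits. ∎

### 4.2 Probes and ranks

A *probe* $h=(p;e_1,\dots,e_j)$ of length $j\le m$ consists of a reader $p$ and entries $e_i=(w_i,x_i,s_i,t_i)$. The processes $p,w_1,\dots,w_j$ are distinct, and $P(h)$ denotes their set. The levels satisfy $0\le s_i\le t_i\le L_{w_i}$ and $t_i\le s_i+1$.

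The script of $h$ handles the entries in order. For entry $i$, it advances $w_i$ to level $s_i$, lets $p$ read $X_{w_i}^{x_i}$, and advances $w_i$ to its *final level* $t_i$. Whether $h$ sees $w_i$ does not depend on $t_i$ or on later entries.

Two probes are *compatible* if their readers differ, neither reader is a writer of the other probe, and their common writers occur in the same order, with different t-objects and equal final levels.

Compatible probes can be *merged* into one script that preserves all views. Handle their entries in an order consistent with both lists. For a common writer with final level $t>0$, advance it to $t-1$, perform the t-reads prescribed at that level, advance it once more, and perform those prescribed at $t$. If $t=0$, simply perform both t-reads.

Write $h\lhd h'$ if the two probes are compatible and $h$ misses a writer that $h'$ sees.

**Lemma 3.** *Let $h,h'$ be probes of length less than $m$ with disjoint process sets, and let $w$ belong to neither set. They can be extended by one entry each, on $w$, to compatible probes of which one misses $w$ and the other sees $w$.*

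*Proof.* Let $h$ read $X_w^1$ and $h'$ read $X_w^2$. Let $t$ be the least level at which at least one of them would see $w$. By Lemma 2(3), $t$ exists and is positive. Let that probe read at level $t$ and the other at level $t-1$, both with final level $t$. ∎

Fix a process $z$, whose transaction $W_z$ we want to show is expensive, and let $L=L_z$. Let $h$ be a probe of length less than $m$ with $z\notin P(h)$. Its *rank* $r(h)$ is the least $s$ such that, for some $x$, the extension of $h$ by $(z,x,s,s)$ sees $z$. By Lemma 2(3), $1\le r(h)\le L$.

**Lemma 4.** *If $h\lhd h'$ and both ranks are defined, then $r(h')<r(h)$.*

*Proof.* Let $s=r(h)$, attained by $X_z^x$, and choose $x'\ne x$. Merge the probes. Advance $z$ to level $s-1$ and let the reader of $h'$ read $X_z^{x'}$. Advance $z$ once more and let the reader of $h$ read $X_z^x$.

By Lemma 2(2), the reader of $h$ sees $z$. It has also missed a writer seen by the reader of $h'$. By Lemma 2(4), the reader of $h'$ must have seen $z$ too. Hence $r(h')\le s-1$. ∎

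### 4.3 The bound

**Theorem 5.** *Let $M\in\mathcal{IR}$ and $\lambda=\lceil\log_2 n\rceil$. Let $T$ be a transaction that runs alone from the initial configuration, writes a non-initial value to each of $\omega$ t-objects, and commits.*

*(a) If $\omega=2$ and $M$ has at least $2n$ t-objects, the cost of $T$ is at least*
$$\min\bigl(2^{m-1},\,(n-3\lambda^2)/2\bigr)-1.$$

*(b) If $\omega=n$ and $M$ has at least $n^2$ t-objects, the cost of $T$ is at least*
$$\min\bigl(2^{m-1},\,n-3\lambda^2\bigr)-1.$$

*Proof.* Name the t-objects so that $T=W_z$. By (B2), it suffices to show that $L$ is at least the stated minimum. Suppose it is not, and let $k=\lfloor\log_2L\rfloor+1$. Then $L<2^k$, $k\le m-1$ and $k\le\lambda$. Moreover,

$$n>2L+3k^2\ \text{ in (a)},\qquad n>L+3k^2\ \text{ in (b)}.$$

All probes below avoid $z$. For a set $Z$ of processes, a *$Z$-extension* of $h$ is a probe of length exactly $k$ that extends $h$ and whose added writers are outside $Z$. We say that $Z$ *confines* $h$ to an interval $I$ of integers if every $Z$-extension of $h$ has its rank in $I$.

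In round $j$ we have an interval $I$ with $|I|\le L/2^j$, and $|I|+1$ probes of length $j$ confined to it. Round $0$ has $I=\{1,\dots,L\}$ and $L+1$ probes with distinct readers and no entries. If $I$ is nonempty, let $\mu$ be a median of $I$. Let $I^-$ and $I^+$ be the parts of $I$ strictly below and strictly above $\mu$. Each has at most $|I|/2$ elements. We show how to pass to round $j+1$ with one of them.

*Part (a).* We maintain that the probes have pairwise disjoint process sets, and that each is confined by its own set of at most $j(k+1)$ processes.

Put the probes of round $j$ in a pool. Take two of them, $h$ and $h'$, confined by $Z$ and $Z'$. Choose a process $w\neq z$ that is outside $Z\cup Z'$, occurs in no probe of round $j$, and has not been chosen earlier in this round. The number of excluded processes is at most

$$1+2j(k+1)+(|I|+1)(j+1)+(|I|-1)\le 2L+3k^2<n.$$

Here we used $j<k$ and $(j+2)|I|\le (j+2)L/2^j\le2L$.

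By Lemma 3, extend $h,h'$ on $w$ to $g,g'$. By symmetry, assume that $g$ misses $w$ and $g'$ sees $w$. The sets $Z$ and $Z'$ still confine $g$ and $g'$ to $I$. There are two cases.

- If $Z\cup P(g')$ confines $g$ to $I^+$, keep $g$ and remove $h$ from the pool.
- Otherwise, $g$ has a $(Z\cup P(g'))$-extension $u$ with $r(u)\le\mu$. Every $(Z'\cup P(u))$-extension $u'$ of $g'$ shares only the process $w$ with $u$, so $u\lhd u'$. Lemma 4 gives $r(u')<\mu$. Thus $Z'\cup P(u)$ confines $g'$ to $I^-$. Keep $g'$ and remove $h'$ from the pool.

In both cases, the confining set grows by at most $k+1$ processes, and the other probe stays in the pool unchanged. Repeat until one probe remains in the pool. We have then kept $|I|=|I^-|+|I^+|+1$ probes with pairwise disjoint process sets. So at least $|I^-|+1$ of them are confined to $I^-$, or at least $|I^+|+1$ are confined to $I^+$. Taking exactly that many gives round $j+1$.

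*Part (b).* Reader $p$ now always reads the t-object $X_w^p$ of writer $w$. We maintain that all probes have the same sequence of writers and the same final levels. They are confined by a common set $Z$, which contains the $L+1$ original readers and at most $jk$ other processes.

Choose a new writer $w\notin Z\cup\{z\}$. At most $L+2+j(k+1)<n$ processes are excluded. Let $t$ be the least level at which at least $|I^-|+1$ of the probes would see $w$. By Lemma 2(3), $t$ exists and is positive.

Extend every probe by a t-read at level $t-1$, with final level $t$. Then change these t-reads to level $t$, one probe at a time. Each change alters the number of probes that see $w$ by at most one. So at some point exactly $|I^-|+1$ probes see $w$, and the other $|I^+|+1$ miss it.

If $Z$ confines all the probes that miss $w$ to $I^+$, keep them. Otherwise, one of them has a $Z$-extension $u$ with $r(u)\le\mu$. Add the writers of $u$ to $Z$. Every $Z$-extension $u'$ of a probe that sees $w$ now satisfies $u\lhd u'$. By Lemma 4, those probes are confined to $I^-$, and we keep them.

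*Conclusion.* Since $L<2^k$, the interval is empty in some round $j\le k$. That round has a probe confined to the empty interval by some set $Z$, so the probe has no $Z$-extension. But such an extension exists whenever $n\ge |Z\cup P(h)\cup\{z\}|+k-j$, where $h$ is the probe. The right-hand side is at most $(k+1)^2+1$ in (a) and at most $L+k^2+k+2$ in (b). Both quantities are at most $n$, a contradiction. ∎

## 5 A matching implementation

Lemma 4 says that readers which disagree about one update must accept other updates at different stages. In this section, we build a TM on that principle.

**Theorem 6.** *Let $K=\min(n,2^{m-1})$. There is a regularly serializable, progressive and terminating TM in $\mathcal{IR}$ that uses only read-write registers, unbounded in number and size, and has the following properties.*

- *Each t-operation of a read-only transaction takes $O(1)$ steps.*
- *A read-only transaction contends only with transactions whose data sets intersect its own.*
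- *The cost of $T$ is at most $|\mathit{Rset}(T)|$ if $T$ is read-only, and at most $|\mathit{Rset}(T)|+K+3$ otherwise.*

**Shared registers.** For each t-object $X$, process $p$ and transaction $T$, we use the following registers.

- `cur[X]` holds the last transaction to install a value of $X$, the previous value, and the new value. Initially it names a fictitious transaction $T_0$ and holds the initial value twice.
- `readers[X][p]` holds the set of transactions of $p$ that have announced a t-read of $X$. It is initially empty and is written only by $p$.
- `lock[X][p]` is free, shared or exclusive. It is initially free.
- `level[T]` is initially $0$, except that `level[T₀]` is always $K+1$.
- `log[T]` is initially $\bot$ and is written once, with a set of transactions.

The code below is for transaction $T$ of process $p$. The local set `early` is initially empty.

```
read(X)
 1  if T has already read or written X: return T's local copy of X
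 2  add T to readers[X][p]                        // a single write
 3  (W, old, new) := cur[X]
 4  if T has no verdict on W:
 5      s := level[W]; accept or reject W according to s
 6      if W is accepted and s ≤ K: add W to early
 7  record and return new if W is accepted, and old otherwise

write(X, v)
    set T's local copy of X to v; return ok

tryC()
 8  if Wset(T) is empty: log[T] := early; return commit
 9  log[T] := ∅
10  for X in Dset(T):
        lock[X][p] := exclusive if X is in Wset(T), shared otherwise
11  if, for some X in Dset(T) and q ≠ p, lock[X][q] is exclusive,
    or it is shared and X is in Wset(T):
        release the locks; return abort
12  if, for some X, the transaction found in line 3 was rejected
    or is no longer the one named in cur[X]:
        release the locks; return abort
13  for X in Wset(T): prev(X) := the new value in cur[X]
14  for X in Wset(T): cur[X] := (T, prev(X), T's local copy of X)
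15  scan()
16  for s := 1 to K+1: { level[T] := s; scan() }
17  release the locks; return commit

scan()
18  for X in Wset(T), each process q, and each R in readers[X][q]:
19      wait until log[R] ≠ ⊥
20      if T is not in log[R]:
            for V in log[R]: wait until level[V] = K+1
```

A scan reads each set in line 18 once.

**Verdicts.** Line 5 uses one of two rules, fixed for the whole implementation.

- *Identifier rule*, used if $n\le2^{m-1}$. Process $p$ accepts exactly when $s\ge p$. Put $\theta_T=p$.
- *Halving rule*, used otherwise. Transaction $T$ starts with $\Theta=\{1,\dots,K\}$. For each of its first $m-1$ verdicts, it replaces $\Theta$ by the larger of $\{\theta\in\Theta:\theta\le s\}$ and $\{\theta\in\Theta:\theta\ge s+2\}$, preferring the first in a tie. It accepts exactly when it chooses the first set. For its $m$th verdict, it accepts exactly when $s\ge\min\Theta$. Let $\theta_T$ be the minimum of the final set $\Theta$.

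Under the halving rule, each replacement leaves at least $\lfloor|\Theta|/2\rfloor$ elements. Since $K=2^{m-1}$, the set is never empty. The rules have the following properties.

- **(V1)** We have $1\le\theta_T\le K$, and $T$ accepts at level $s$ exactly when $s\ge\theta_T$.
- **(V2)** Under the halving rule, a rejection at level $\theta_T-1$ can only be the $m$th, and hence last, verdict of $T$.

**Versions.** An updating transaction is *validated* if it passes line 12. Its *critical section* runs from the end of line 11 to the start of line 17. It *settles* when it writes level $K+1$, at a time denoted by $f(T)$. We regard $T_0$ as settled before the execution starts.

Suppose that two validated transactions share a t-object that one of them writes. Their critical sections are disjoint, because otherwise the one that wrote its lock later would have aborted in line 11. So the validated writers of $X$ form a sequence of *versions*, and each settles before the next is installed.

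The *source* of a t-read that executes line 3 is the version found there if that version is accepted, and the preceding version otherwise. The t-read returns the value written by its source. A transaction *overlooks* $W$ if, for some t-object it reads, $W$ is a later version than the source.

**Lemma 7.** *Suppose that a committed read-only transaction $R$ overlooks $W$. Then there is a level $b\le\theta_R$ such that $W$ does not exceed level $b$ until $R$ has written its log and every transaction in that log has settled. Either $b=0$, or $R$ rejected $W$ at level $b-1$.*

*Proof.* Let $R$ overlook $W$ on $X$.

Suppose first that $W$ installs its value of $X$ after $R$ reads `cur[X]`. Put $b=0$. The first scan of $W$ starts after $R$ has announced itself, so it finds $R$. Thus $W$ stays at level $0$ until `log[R]` is written. By (V1), $R$ never accepts $W$.

Otherwise, $R$ finds $W$ in `cur[X]` and its verdict is a rejection, made at some level $s<\theta_R$. Put $b=s+1$. Before reading that level, $R$ announced itself on a t-object that $W$ writes. So the scan that follows the write of level $b$ finds $R$.

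In both cases, $W$ is not in `log[R]`. Lines 19 and 20 give the claim. ∎

**Lemma 8.** *The implementation is terminating.*

*Proof.* Consider a fair execution. Only scans contain waits, so every transaction reaches $\mathit{tryC}$ and writes its log. It suffices to show that every validated transaction settles, since all waits then end.

Suppose that $W$ never settles. It waits forever in line 20 for some $V$ that never settles, where $V$ is in `log[R]` and $W$ is not. This log is nonempty, so $R$ is read-only. Moreover, $R$ read some $X\in\mathit{Wset}(W)$. Since $W$ never leaves its critical section, it is the last version of $X$. If it were the source of this t-read, $R$ would have accepted it at a level at most $K$ and logged it. Hence $R$ overlooks $W$.

At most $n$ validated transactions never settle. So there is a cyclic sequence $W_i$ of them, with read-only transactions $R_i$, such that $R_i$ overlooks $W_i$ and has logged $W_{i+1}$. Let $\ell_i$ be the final level of $W_i$, and let $b_i$ be given by Lemma 7 for $R_i$ and $W_i$. By that lemma and (V1),

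$$\ell_i\le b_i\le\theta_{R_i}\le\ell_{i+1}.$$

Around the cycle, all these numbers equal one number $\ell\ge1$. Thus $R_i$ rejected $W_i$ at level $\ell-1$ and accepted $W_{i+1}$ at level $\ell$.

Under the identifier rule, every $R_i$ belongs to process $\ell$. The transactions $R_i$ and $R_{i+1}$ have opposite verdicts on $W_{i+1}$, so they are distinct. Levels never decrease, so $R_{i+1}$ precedes $R_i$. This cannot hold around a cycle.

Under the halving rule, (V2) shows that $R_i$ accepted $W_{i+1}$ before it rejected $W_i$. So $W_{i+1}$ reached level $\ell$ strictly before $W_i$ did. This cannot hold around a cycle either. ∎

**Lemma 9.** *The implementation is regularly serializable.*

*Proof.* First consider a finite execution in which all transactions are t-complete. Place each committed updating transaction $W$ at time $f(W)$. Place each read-only transaction $R$ just after the latest of its starting time and the times $f(V)$ of its sources $V$.

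Every transaction is placed after its start, and every updating transaction is placed before its end. This gives the required real-time order.

The versions of each t-object are placed in their installation order. Consider a nonlocal t-read by a committed updating transaction $U$. Line 12 verifies that its source is the current version during the critical section of $U$. Conflicting critical sections are disjoint, so this source is the last version placed before $U$.

Now let $R$ be read-only. Its sources are placed before it. Each source is either in `log[R]` or settled before that log was written. Indeed, an unlogged source was accepted at level $K+1$ or was the predecessor of an installed version. If $R$ overlooks $W$, Lemma 7 shows that $W$ settles after the log is written and after all its members settle. So $W$ is placed after $R$, and the order is legal.

For an arbitrary finite execution $E$, use Lemma 8 to extend it until all transactions are t-complete. Restrict the resulting order to the committed transactions that invoked $\mathit{tryC}$ in $E$. These are the committed transactions of a completion of $E$. Every source of their t-reads, other than $T_0$, installed a value in $E$ and is therefore retained. So the restricted order is legal and has the required real-time property. ∎

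*Proof of Theorem 6.* Lemmas 8 and 9 give termination and regular serializability. Operations of read-only transactions take $O(1)$ steps and never abort.

An abort in line 11 is caused by a conflicting lock of a concurrent transaction. An abort in line 12 is caused by a writer of $X$ that was unsettled when $T$ read its level, or that installed its value during $T$. So the TM is progressive. Together with termination, this implies sequential progress.

Registers indexed by $X$ are accessed only by transactions with $X$ in their data sets. Only $R$ writes `log[R]`, and only writers of t-objects read by $R$ read it. Only $V$ writes `level[V]`, and a transaction that reads it in line 5 shares a t-object with $V$.

The only remaining contention occurs in line 20, between updating transactions $T$ and $V$. There, $R$ shares a t-object with each of them. It is also concurrent with $V$, because it found $V$ installed but unsettled. Hence the TM is weak DAP, and read-only transactions have the stated contention property.

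There are no AWARs. Each RAW contains a point at which the transaction switches from writing to reading, and non-overlapping RAWs contain different such points. A t-read has at most one. In $\mathit{tryC}$, there is one after line 10, one after line 14, and one after each of the $K+1$ writes in line 16. ∎

**Corollary 10.** *There is a strict DAP, regularly serializable TM with wait-free read-only transactions and sequential progress that uses only unbounded read-write registers and satisfies the cost bounds of Theorem 6.*

*Proof.* Replace lines 19 and 20 by "wait until `log[R]` $=\emptyset$". This removes the only contention between transactions with disjoint data sets, and it adds no RAWs.

A transaction that finds a nonempty log now rereads it forever. Deleting these rereads from a finite execution gives an execution of the original TM with the same invocations and responses. So Lemma 9 still applies.

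It remains to check sequential progress. Suppose that $V$ is in `log[R]`. Then $R$ announced itself on a t-object of $V$ before $V$ wrote level $K+1$. If $V$ reaches its last scan, that scan finds $R$ and never ends. So $V$ never becomes t-complete. It follows that in a t-quiescent configuration, every announced transaction has an empty log. A transaction running alone from there behaves as in the original TM and commits. ∎

## 6 Impossibility of terminating strict disjoint-access parallelism

The TM of Corollary 10 has the progress and DAP properties assumed in the impossibility theorem of [10], but its updaters may wait forever. The TM of Theorem 6 terminates, but it lets some disjoint updaters contend, and it does not promise that writes follow reads. We show that termination requires both concessions.

**Theorem 11.** *Let $n\ge10$ and $m\ge3$, and let $M\in\mathcal{IR}$ be a terminating TM with at least $20$ t-objects. Then $M$ is not strict DAP, and $M$ does not ensure that writes follow reads.*

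*Proof.* Suppose that $M$ has at least one of the two properties. We use the scripts and probes of Section 4, with ten processes and $\omega=2$.

An *inversion* is a pair $(h,r)$ of the following kind. The probe $h$ has length one or two and sees $w$ in its last entry $(w,x,s,s)$. The process $r$ is outside $P(h)$, and the probe $(r;(w,3-x,s,s))$ misses $w$. Thus $h$ sees an update that a new reader would miss at the same level. An inversion involves at most four processes.

**Claim 12.** *If $M$ is strict DAP, no two inversions have disjoint process sets.*

*Proof.* Suppose that $(h,r)$ and $(h',r')$ do. Choose a process $d$ outside both, and apply Lemma 3 to $h$, $h'$ and $d$. By symmetry, assume that the extension of $h$ misses $d$ and the extension of $h'$ sees $d$. Let $(w,x,s,s)$ be the last entry of $h$. Run the merged script, and let its two read-only transactions $A$ and $A'$ commit.

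By termination, the writers can all be run until they are t-complete. In that extension $W_d$ commits, since $A'$ read its value. By strict DAP, $W_d$ does not contend with the other writers. So we may omit their additional steps and let only $W_d$ finish.

Now $r$ starts a transaction $C$ and reads $X_w^{3-x}$. So far, the data set of $C$ is disjoint from those of $A$, $A'$ and $W_d$. By strict DAP, their steps after the script do not affect this t-read. By Lemma 2(2) and the definition of an inversion, it returns $0$.

Let $C$ then read $X_d^1$ and commit. Since $W_d$ precedes $C$, freshness gives $W_d\in\mathit{snap}(C)$, while $W_w\notin\mathit{snap}(C)$. But $\mathit{snap}(A)$ contains $W_w$ and omits $W_d$. These cannot be prefixes of one order. ∎

**Claim 13.** *If writes follow reads in $M$, there is no inversion.*

*Proof.* Let $(h,r)$ be an inversion, where $h$ has reader $p$ and last entry $(w,x,s,s)$. Run the script of $h$ and let the transaction $A$ of $p$ commit. Call this execution $E$. By termination, the writers can extend it to an execution $E\sigma$ that ends in a t-quiescent configuration.

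Let $U$ be the next transaction of $p$, which writes $1$ to $X_p^1$ and invokes $\mathit{tryC}$. No transaction in $E\sigma$ accesses this t-object. By Lemma 1, every finite solo run of $U$ after $E$ is also possible after $E\sigma$. By determinism and sequential progress, $U$ therefore commits when run alone after $E$. Call this fragment $\rho$.

Let $\alpha$ be the solo t-read of $X_w^{3-x}$ after $E$ by a new transaction $C$ of $r$. Since readers are independent, the commit steps of $A$ do not affect it, so it returns $0$. By Lemma 1, $E\rho\alpha$ is an execution.

Let $C$ read $X_p^1$ and commit. We have $W_w\in\mathit{snap}(A)$ and, since writes follow reads, $U\notin\mathit{snap}(A)$. So $W_w$ is ordered before $U$. Freshness gives $U\in\mathit{snap}(C)$, and hence $W_w\in\mathit{snap}(C)$. This contradicts the value returned in $\alpha$. ∎

If there is an inversion, discard its processes. By the two claims, we are left with a set $S$ of six processes within which there is no inversion. From now on, we use only these processes.

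For $w\in S$, let $s_w\ge1$ be the least level at which some probe of length at most two sees $w$ in its last entry. We claim that every process in $S\setminus\{w\}$ sees $w$ at level $s_w$ in a first t-read of either t-object of $w$.

To see this, take a probe attaining $s_w$, say on $X_w^x$. At least three processes of $S$ lie outside it. Since there is no inversion, each of them sees $w$ in a first t-read of $X_w^{3-x}$ at that level. Every process in $S\setminus\{w\}$ differs from one of these three, so it sees $w$ in a first t-read of $X_w^x$. Applying the same argument once more gives the claim for $X_w^{3-x}$.

Rename the six processes $p,q,1,2,3,4$. For distinct $a,b,c\in\{1,2,3,4\}$, consider the probe

$$\bigl(p;\ (a,1,s_a,s_a),\ (b,1,s_b-1,s_b),\ (c,1,s_c,s_c)\bigr).$$

It sees $a$ by the preceding paragraph, and it misses $b$ by the minimality of $s_b$. Let $F(a,b,c)$ be the value of its third t-read. Define $G(a,b,c)$ in the same way for reader $q$, using the t-objects with superscript $2$.

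The probe of $p$ for $(a,b,c)$ and the probe of $q$ for $(a',b',c')$ can be run in one script, with their views preserved, provided that $(a',b')\neq(b,a)$. First bring each $w\in\{b,b'\}$ to level $s_w-1$, and every other writer $w$ to level $s_w$.

- If $b=b'$, let both readers perform their first two t-reads, and advance $b$.
- If $b\ne b'$, assume by symmetry that $a\neq b'$. Let $p$ perform its first two t-reads, and advance $b$. Then let $q$ perform its first two t-reads, and advance $b'$.

In both cases, finish with the two third t-reads.

Lemma 2(4) now gives three implications, for all triples of distinct writers. They also hold with $F$ and $G$ exchanged.

1. If $F(a,b,c)=1$, then $G(a',c,b)=0$. Here $p$ sees $c$ and misses $b$, while $q$ misses $c$.
2. If $F(a,b,c)=0$, then $G(c,b',a)=1$. Here $p$ sees $a$ and misses $c$, while $q$ sees $c$.
3. If $F(a,b,c)=1$ and $d$ is the fourth writer, then $G(b,d,c)=1$. Here $p$ sees $c$ and misses $b$, while $q$ sees $b$.

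By the second implication, some value of $F$ or $G$ is $1$. By symmetry, assume that $F(1,2,3)=1$. Implications 1 and 2 give

$$G(4,3,2)=0,\qquad F(2,3,4)=1.$$

Implications 3 and 1 give

$$G(2,4,3)=1,\qquad F(2,3,4)=0.$$

This is a contradiction. ∎

## 7 Related work

The closest work is that of Kuznetsov and Ravi [10]. Their strict DAP impossibility proof places two readers of different t-objects on opposite sides of a critical step of an updater. Lemma 3 uses the same idea with bursts in place of steps. Theorem 11 extends their impossibility to prefix regularity, and thus to snapshot isolation, at the price of assuming termination, ten processes, twenty t-objects and three t-reads. Corollary 10 shows that the termination assumption cannot be dropped.

The same paper proves that, in a strictly serializable weak DAP TM with these progress guarantees, a read-only transaction may need a number of RAWs and AWARs linear in its read set. Earlier, Attiya, Hillel and Milani [3] showed that such transactions must write to shared memory, and extended their results to serializability and snapshot isolation. These bounds concern the readers. Theorem 5 adds the assumption of independent readers and bounds the cost of the updaters, however much work the readers perform.

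Peluso et al. [14] also relax real-time order. They obtain a strict DAP TM with invisible, wait-free read-only transactions, and prove time and space lower bounds for such TMs. Their implementation provides extended update serializability, under which different readers may order independent updates differently. Theorems 5 and 11 describe what it takes to exclude this behavior when readers are allowed to be visible.

Guerraoui and Kapałka [6] showed that obstruction-free TMs cannot be strict DAP. The PCL theorem [5] extends this to a consistency condition weaker than snapshot isolation. Both results require an updater to commit even when other transactions are suspended. Theorem 11 allows updaters to use locks, to wait, and to abort under any concurrency, but it requires readers to be wait-free. The progress assumptions are incomparable.

The RAW/AWAR metric, and the technique of hiding a fragment that contains neither pattern, are due to Attiya et al. [1]. Kuznetsov and Ravi [11] proved an $\Omega(n)$ bound in this metric for read-only transactions in obstruction-free opaque TMs satisfying read-write DAP. They also gave a progressive, opaque, strict DAP TM with constant cost per transaction, in which readers may abort. By Theorem 5, constant cost cannot be retained when readers of unbounded length become wait-free, even for a two-item write that runs alone.

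Helt et al. [8] introduced regular sequential serializability, which relaxes real-time order after read-only transactions while preserving causality. Their condition implies prefix regularity with writes following reads, so Theorem 11 applies to it. Definition 1 does not require causality.

Several components of our implementation are standard. Storing an owner with an old and a new value comes from DSTM [9], and updaters use two-phase locking. Waiting for announced readers appears in read-copy update [13] and in PermiSTM [2]. The additions here are the staged commit, the two verdict rules, and the argument that these rules prevent cyclic waiting.

## 8 Concluding remarks

Wait-free readers with disjoint data sets can agree on the order of updates without contending with each other. In a weak DAP TM with sequential progress and enough t-objects, this costs an uncontended update $\min(n,2^{m-1})$ expensive synchronization patterns in the worst case, up to an additive $O(\log^2n)$. Except possibly in small systems, termination also rules out both strict DAP and the guarantee that writes follow reads.

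Three questions remain. For two-item writes and unbounded read sets, our bounds leave the optimal cost between $(1/2-o(1))n$ and $n+3$. Our implementation never discards announcements or logs, so its scans grow with the execution, and we have not determined how little space suffices at the optimal cost. Finally, the lower bound assumes determinism. We do not know whether randomization can reduce the expected cost against an oblivious scheduler.
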